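\documentclass[draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathrm{P}_{\mathrm{c}}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb{T}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
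\newcommand{\markov}{ - \!\!\circ\!\! - }

\title{Distributed Computing of Types Below the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe a finite i.i.d.\ correlated source with arbitrary support, and one of them is to compute the type of a symbol-wise function. Kuzuoka and Watanabe showed that the optimal one-way rate is the entropy of a hypergraph whose hyperedges contain no unbalanced loop. We ask what can be done at lower rates, where unbalanced loops are unavoidable. At every positive rate $R$, with finitely many exceptions, the best probability of correct computation at blocklength $n$ is shown to be $(\gamma(R)+o(1))\,n^{-k(R)/2}$. The integer $k(R)$ is the rank of a lattice generated by the remaining loops. It decreases in steps, and for one-way codes the steps are located at hypergraph entropies. The positive constant $\gamma(R)$ is also characterized, by a determinant optimized over protocols for a single pair of symbols. The theorem holds for every sum of integer vectors $F(X_i,Y_i)$, and for any fixed or unrestricted number of interactive messages. In particular, it gives the optimal interactive rate for computing types, together with a strong converse.
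\end{abstract}

\section{Introduction}

We consider distributed computing in which Alice observes $X^n$, Bob observes $Y^n$, and Bob wants the type of the sequence $(f(X_1,Y_1),\dots,f(X_n,Y_n))$. The joint type and the Hamming distance are the basic instances. Although the answer is only $O(\log n)$ bits long, Ahlswede and Csisz\'ar \cite{AC} found that it may cost as much as $X^n$ itself. For i.i.d.\ sources with arbitrary support, Kuzuoka and Watanabe \cite[Theorem 2]{KW} determined the least one-way rate that allows vanishing error. They call a loop in the support balanced if each function value occurs equally often in its odd and even positions, and they call a set of Alice's symbols solvable if all its loops are balanced. The optimal rate is the conditional entropy of the hypergraph of solvable sets.

That result only distinguishes balanced loops from unbalanced ones. If the rate is too small to avoid every unbalanced loop, how much does each remaining loop cost? More precisely, what is the best probability of computing the type below the optimal rate?

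Earlier work related to this question runs in three directions. For symbol-wise functions, the optimal rates are known \cite{OR,MI}, and so are strong converses \cite{TW,Suruga} and the exact one-way exponent of the success probability \cite{Watanabe}. An exponent says nothing about types, since a type can be guessed with inverse polynomial probability. For the parity of the function values, there is a series of XOR lemmas \cite{BBCR,Yu,SY}. Recently, Sherstov \cite{Sherstov} characterized the information complexity of that problem up to constant factors, using protocols that end with additive shares of the function value. Closest to our question is the anti-concentration theorem of Rao and Yehudayoff \cite{RY}, which strengthens that of Chakrabarti and Regev \cite{CR}. It implies that, for independent uniform bits and any rate below $1$, the Hamming distance can be computed only with probability $O(n^{-1/2})$, with an unspecified constant.

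\subsection{Contributions}

We answer the question to within a factor $1+o(1)$. For every finite i.i.d.\ source and every positive rate $R$ outside a finite set, the optimal probability of success with $t$ messages, $1\le t\le\infty$, is
\begin{align}
(\gamma_t(R)+o(1))\,n^{-k_t(R)/2}
\end{align}
(Theorem \ref{thm:main}). Here we attach to each loop an integer vector that records its imbalance, and $k_t(R)$ is the least rank of the lattice generated by the loops that survive at rate $R$. Thus, each linearly independent imbalance costs a factor of order $\sqrt n$. The constant $\gamma_t(R)$ is the peak of a Gaussian density, measured in units of that lattice.

The theorem of \cite{KW} locates the last step, where $k_1(R)$ becomes $0$. We obtain its strong converse and its extension to interactive codes (Corollary \ref{cor:strong}). For the Hamming distance of independent uniform bits, we replace the bound $O(n^{-1/2})$ by the exact asymptotic value $\sqrt{2/(\pi n\delta(1-\delta))}$, where $h(\delta)=1-R$, and interaction does not change it (Example \ref{ex:hamming}). In the card game studied in \cite{OR,KW}, on the other hand, there are rates at which one message succeeds with probability $\Theta(n^{-1/2})$ and two messages succeed with probability tending to $1$ (Example \ref{ex:card}).

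Several tools in the converse are borrowed. The use of a coordinate-by-coordinate recursion for a power of the characteristic function is from \cite{RY}; a related factorization for correlated inputs is in \cite{Yu}. Conditioning a protocol on an event and extracting a nearly valid single-letter protocol is the method of \cite{BRWY,TW}. To obtain the exact constant, we add a form of the recursion that loses nothing at second order, and a finite partition of the source space such that, on each cell, one lattice and one covariance matrix control all frequencies.

\subsection{Organization of Paper}

Sec.~\ref{sec:problem} defines the problem, and Sec.~\ref{sec:idea} explains informally where the answer comes from. Sec.~\ref{sec:results} contains the coding theorem, examples, and the proof. Sec.~\ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendices.

\subsection{Notation}

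We write $X_{<i}=(X_1,\dots,X_{i-1})$, and similarly $X_{\le i}$ and $X_{>i}$. Mutual information is $I(\cdot\wedge\cdot)$, divergence is $D(\cdot\|\cdot)$, and $h$ is the binary entropy, all in bits. The simplex of distributions on $\cS$ is $\cP(\cS)$. The distance from a real number $\alpha$ to $2\pi\Z$ is $\tn{\alpha}$, and $\|\cdot\|_p$ is the $L^p$ norm. The positive semidefinite order is $\preceq$. A function of the form $a(x)+b(y)$ is called \emph{separable}.

\section{Problem Formulation}\label{sec:problem}

Let $(X^n,Y^n)$ be i.i.d.\ according to $P=P_{XY}$ on a finite set $\cX\times\cY$. The support $\cS$ of $P$ is arbitrary; we only discard symbols with zero marginal probability. For a given $F\colon\cS\to\Z^d$, Bob is to compute
\begin{align}
T_n:=\sum_{i=1}^nF(X_i,Y_i).
\end{align}
When $F(x,y)$ is the unit vector $e_{f(x,y)}$, $T_n/n$ is the type of the symbol-wise function defined by $f$.

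\begin{definition}
A \emph{$t$-message code} consists of messages $\Pi=(\Pi_1,\dots,\Pi_t)$ and a decoder $\psi$. The terminals speak alternately, and Alice speaks last. Each message is a function of the sender's sequence and of the earlier messages. The code has \emph{rate at most $R$} if $\Pi$ takes at most $2^{nR}$ values. We denote by $\Pc^{(t)}(n,R)$ the maximum of $\Pr(\psi(\Pi,Y^n)=T_n)$ over these codes. For $t=\infty$, any finite number of messages, possibly depending on $n$, is allowed.
\end{definition}

The model of \cite{KW} is $t=1$. A randomized code that always sends at most $nR$ bits is a mixture of the above codes, so randomization does not increase $\Pc^{(t)}(n,R)$.

\section{Motivating Idea}\label{sec:idea}

This section is informal and is not used in the proofs. Let $X,Y$ be independent uniform bits and $F(x,y)=x\oplus y=x+y-2xy$, so that $T_n$ is the Hamming distance. At rate $1-h(\delta)$, Alice can give Bob a copy $W^n$ of $X^n$ with crossover probability $\delta$. With $u_i=\Ex[X_i|W_i]$, we have
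\begin{align}
T_n=(\text{a function of }W^n,Y^n)-2\sum_{i=1}^n(X_i-u_i)\bigl(Y_i-\tfrac12\bigr).
\end{align}
The last term is nearly Gaussian with variance $n\delta(1-\delta)$. If Alice also sends the weight of $X^n$, Bob learns $T_n$ modulo $2$. This modulus is the alternating sum $F(0,1)-F(0,0)+F(1,0)-F(1,1)$ around the only loop of the support. A guess at the center of the Gaussian therefore succeeds with probability about $2/\sqrt{2\pi n\delta(1-\delta)}$.

To see why no code does better, consider the characteristic function of $T_n$ at frequency $\theta$ given Bob's knowledge, and reveal $X_1,X_2,\dots$ in turn. Because a transcript is a product set, the later coordinates can change the phase $\theta F(X_i,Y_i)$ only by a separable function. Such a function cancels around any loop. Hence each coordinate at which an unbalanced loop remains possible shrinks the characteristic function, unless $\theta$ times the alternating sum is a multiple of $2\pi$. Near those frequencies, the shrinkage is governed by the least-squares distance from $F$ to the separable functions. This is exactly the variance found above.

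\section{Results for Arbitrary Supports}\label{sec:results}

\subsection{Loop Lattice and Residual Covariance}

We view a set $E\subseteq\cS$ as the edge set of a bipartite graph on $\cX$ and $\cY$. A \emph{loop} is a cycle of this graph, i.e., a simple loop in the sense of \cite{KW}.

\begin{definition}[Loop Lattice]
The \emph{gain} of a loop $(x_0,y_0),(x_0,y_1),(x_1,y_1),\dots,(x_{m-1},y_0)$ is the alternating sum
\begin{align}
\sum_{j=0}^{m-1}\bigl[F(x_j,y_j)-F(x_j,y_{j+1\bmod m})\bigr].
\end{align}
The \emph{loop lattice} $\Lambda(E)$ is the subgroup of $\Z^d$ generated by the gains of the loops in $E$.
\end{definition}

For $F=e_f$, a loop is balanced exactly when its gain is zero.

\begin{definition}[Residual Covariance]
For $q\in\cP(\cS)$, let $r_q$ be $F$ minus its coordinate-wise orthogonal projection, in $L^2(q)$, onto the real separable functions. Let $\Sigma(q):=\Ex_q[r_qr_q\tp]$. Equivalently,
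\begin{align}\label{eq:ls}
\theta\tp\Sigma(q)\theta=\min_{a,b}\Ex_q\bigl[(\theta\cdot F(X,Y)+a(X)+b(Y))^2\bigr],\quad\theta\in\R^d.
\end{align}
\end{definition}

We apply these notions to a random posterior distribution of $(X,Y)$. For a probability measure $\nu$ on $\cP(\cS)$, let $\cE_\nu$ be the family of sets $E$ with $\nu(\supp(q)=E)>0$, and put
\begin{align}
\Lambda_\nu&:=\sum_{E\in\cE_\nu}\Lambda(E),\qquad k_\nu:=\operatorname{rank}\Lambda_\nu,\qquad\Sigma_\nu:=\int\Sigma(q)\,d\nu(q),\\
I_\nu&:=H_P(X|Y)+H_P(Y|X)-\int\bigl[H_q(X|Y)+H_q(Y|X)\bigr]\,d\nu(q).
\end{align}

\begin{lemma}\label{lem:basic}
(a) A function from $E$ to an abelian group is separable if and only if its alternating sum around every loop in $E$ is zero.
(b) The map $q\mapsto\Sigma(q)$ is continuous, and concave with respect to $\preceq$.
(c) The range of $\Sigma_\nu$ is the real span of $\Lambda_\nu$.
\end{lemma}

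Let $B$ be a $d\times k_\nu$ matrix whose columns form a basis of $\Lambda_\nu$. By (c), $\Sigma_\nu=B\Gamma B\tp$ for a unique positive definite $\Gamma$. Define
\begin{align}
\gamma_\nu:=\det(2\pi\Gamma)^{-1/2},\qquad
\rho_\nu(\theta)^2:=\min_{z\in2\pi\Z^{k_\nu}}(B\tp\theta-z)\tp\Gamma(B\tp\theta-z),
\end{align}
with $\gamma_\nu=1$ and $\rho_\nu=0$ if $k_\nu=0$. Neither quantity depends on the choice of basis.

\begin{definition}[Test Protocol]
For $t<\infty$, $\cW_t$ is the set of finite-valued $W=(W_1,\dots,W_t)$, jointly distributed with $(X,Y)\sim P$, such that $W_r\markov(X,W_{<r})\markov Y$ when $t-r$ is even and $W_r\markov(Y,W_{<r})\markov X$ when $t-r$ is odd. Let $\cW_\infty:=\bigcup_t\cW_t$. We denote by $\nu_W$ the law of the posterior $P_{XY|W}(\cdot|W)$, and abbreviate the subscript $\nu_W$ to $W$.
\end{definition}

Note that $I_W=I(W\wedge X|Y)+I(W\wedge Y|X)$. For a subgroup $\Lambda$ of $\Z^d$, let
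\begin{align}
R_t(\Lambda):=\inf\{I_W:W\in\cW_t,\ \Lambda_W\subseteq\Lambda\}.
\end{align}
This is finite, since revealing $X$ leaves no loop. We call the numbers $R_t(\Lambda)$ the \emph{critical rates}. There are finitely many of them, because $\Lambda_W$ has only finitely many possible values.

\subsection{Coding Theorem}

For $R>0$, define
\begin{align}
k_t(R)&:=\min\{k_W:W\in\cW_t,\ I_W<R\},\\
\gamma_t(R)&:=\sup\{\gamma_W:W\in\cW_t,\ I_W<R,\ k_W=k_t(R)\}.
\end{align}

\begin{theorem}\label{thm:main}
Let $P_{XY}$ be a distribution on a finite set, let $F\colon\cS\to\Z^d$, and let $1\le t\le\infty$. For every $R>0$ that is not a critical rate, $0<\gamma_t(R)<\infty$ and
\begin{align}
\lim_{n\to\infty}n^{k_t(R)/2}\,\Pc^{(t)}(n,R)=\gamma_t(R).
\end{align}
\end{theorem}

For $t=1$, the critical rates are hypergraph entropies. Let $\cG_\Lambda$ be the hypergraph on $\cX$ whose hyperedges are the sets $A$ with $\Lambda((A\times\cY)\cap\cS)\subseteq\Lambda$. As in \cite{KW}, $H_{\cG}(X|Y)$ is the minimum of $I(W\wedge X|Y)$ over random hyperedges $W$ of $\cG$ with $X\in W$ and $W\markov X\markov Y$.

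\begin{corollary}\label{cor:strong}
If $R>R_t(\{0\})$, then $\Pc^{(t)}(n,R)\to1$. If $0\le R<R_t(\{0\})$, then $\Pc^{(t)}(n,R)=O(n^{-1/2})$. Moreover, $R_1(\Lambda)=H_{\cG_\Lambda}(X|Y)$, and so
\begin{align}
k_1(R)=\min\{\operatorname{rank}\Lambda:H_{\cG_\Lambda}(X|Y)<R\}.
\end{align}
\end{corollary}

\begin{IEEEproof}
The first two claims follow from Theorem \ref{thm:main} and the monotonicity of $\Pc^{(t)}$ in $R$. For $W\in\cW_1$, the posterior given $W=w$ has support $(A_w\times\cY)\cap\cS$, where $A_w=\supp(P_{X|W=w})$. Hence $\Lambda_W\subseteq\Lambda$ if and only if every $A_w$ is a hyperedge of $\cG_\Lambda$. Replacing $W$ by $A_W$ does not increase $I_W$, and subsets of hyperedges are hyperedges. This gives the formula for $R_1(\Lambda)$.
\end{IEEEproof}

For $F=e_f$, the hyperedges of $\cG_{\{0\}}$ are the solvable ones, so Corollary \ref{cor:strong} contains \cite[Theorem 2]{KW} and its strong converse. We next evaluate the theorem in three cases.

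\begin{example}[Joint Type]
Let $P$ have full support and $F(x,y)=e_x\otimes e_y$. Then $\Lambda(A\times\cY)$ is generated by the vectors $(e_x-e_{x'})\otimes(e_y-e_{y'})$ with $x,x'\in A$. If the hypergraph formed by the sets $A_w$ has $j$ connected components, then $k_W=(|\cX|-j)(|\cY|-1)$. Also, $W$ determines the component $[X]$ containing $X$, so $I_W\ge H([X]|Y)$, with equality for $W=[X]$. Therefore
\begin{align}
k_1(R)=(|\cX|-j(R))(|\cY|-1),
\end{align}
where $j(R)$ is the largest number of blocks in a partition of $\cX$ with $H([X]|Y)<R$. For independent uniform ternary symbols, the optimal one-way probability is $\Theta(n^{-2})$ for $0<R<h(1/3)$, is $\Theta(n^{-1})$ for $h(1/3)<R<\log3$, and tends to $1$ for $R>\log3$.
\end{example}

\begin{example}[Hamming Distance]\label{ex:hamming}
Let $X,Y$ be independent uniform bits and $F(x,y)=x\oplus y\in\Z$. Every posterior is a product of Bernoulli distributions, with parameters $u$ and $v$, say. Its residual is $-2(x-u)(y-v)$. Thus $\Lambda_W\subseteq2\Z$, and with $B=2$ we have $\Gamma=\Ex[u(1-u)v(1-v)]$. Let
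\begin{align}
C(z):=1-h\Bigl(\frac{1-\sqrt z}{2}\Bigr)=\frac1{\ln2}\sum_{j\ge1}\frac{z^j}{2j(2j-1)}.
\end{align}
The series shows that $C$ is increasing and convex, and that $(1-z)C'(z)$ is decreasing. By the last property, $s\mapsto C(1-e^{-s})$ is concave, and hence subadditive. Subadditivity and Jensen's inequality give
\begin{align}
I_W=\Ex\bigl[C(1-4u(1-u))+C(1-4v(1-v))\bigr]\ge C(1-16\Gamma).
\end{align}
Equality holds when $W$ is the output of a binary symmetric channel with input $X$. The critical rates are therefore $0$ and $1$. For every $1\le t\le\infty$ and $0<R<1$, we obtain
\begin{align}
\Pc^{(t)}(n,R)\sim\sqrt{\frac{2}{\pi n\delta(1-\delta)}},\qquad h(\delta)=1-R.
\end{align}
\end{example}

\begin{example}[Card Game]\label{ex:card}
Let $(X,Y)$ be uniform on the pairs of distinct elements of $\{0,1,2\}$, and let $F(x,y)=\mathbf{1}[x<y]$, so that Bob counts the rounds he has won. The support is a single loop with gain $\pm1$, and $R_1(\{0\})=1/2$ by \cite{KW}. For $q$ with support $\cS$, orthogonality to the separable functions forces $r_q(s)=\pm c/q(s)$ with alternating signs. The gain then gives $\Sigma(q)=(\sum_{s\in\cS}1/q(s))^{-1}$; for smaller supports $\Sigma(q)=0$. Hence, for $0<R<1/2$,
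\begin{align}
\Pc^{(1)}(n,R)\sim\frac1{\sqrt{2\pi n\sigma^2(R)}},\qquad
\sigma^2(R)=\inf_{\substack{W\markov X\markov Y\\I(W\wedge X|Y)<R}}\Ex\biggl[\Bigl(\sum_x\frac4{P_{X|W}(x|W)}\Bigr)^{-1}\biggr].
\end{align}

Now allow two messages. Let Bob's message $W_1$ equal $Y$ with probability $1/5$ and each other card with probability $2/5$. Let Alice's message $W_2$ be uniform on the cards outside $\{X,W_1\}$. Since $X\ne W_2$, the loop is broken and $\Lambda_W=\{0\}$. A direct calculation gives $H(Y|X,W)=\frac25+\frac35h(\frac13)$ and $H(X|Y,W)=\frac35h(\frac13)$. Thus
\begin{align}
R_2(\{0\})\le I_W=\tfrac65\log\tfrac43=0.4980\ldots<\tfrac12.
\end{align}
At rates strictly between these two numbers, a second message raises the probability from $\Theta(n^{-1/2})$ to $1-o(1)$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $t$ and a noncritical $R>0$, and write $k=k_t(R)$. From now on, a code means a $t$-message code of rate at most $R$. The converse uses three lemmas, which are proved in Appendix \ref{app:proofs}.

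For a given code, let $U_i:=(\Pi,X_{<i},Y_{>i})$. For $\theta\in\R^d$, a \emph{$\theta$-phase sequence} is a sequence $\alpha=(\alpha_1,\dots,\alpha_n)$ of the form
\begin{align}
\alpha_i=\theta\cdot F(X_i,Y_i)+a_i(U_i,X_i)+b_i(U_i,Y_i),
\end{align}
where $a_i,b_i$ are real functions. For $\eta\ge0$, define the random variable
\begin{align}
L(\alpha,\eta):=\frac1n\sum_{i=1}^n\Ex\bigl[\min\{\tn{\alpha_i}^2,\eta\}\bigm|U_i,Y_i\bigr].
\end{align}
The first lemma bounds the conditional characteristic function in terms of $L$.

\begin{lemma}\label{lem:fourier}
For $p>1$ and $0<\varepsilon<1$, there is $\eta>0$ such that, for every code and every $\theta$, some $\theta$-phase sequence $\alpha$ satisfies
\begin{align}
\Ex\Bigl|\Ex\bigl[e^{\ii\theta\cdot T_n}\bigm|\Pi,Y^n\bigr]\Bigr|\le\Bigl\|\exp\Bigl(-\frac{(1-\varepsilon)n}{2}L(\alpha,\eta)\Bigr)\Bigr\|_p.
\end{align}
\end{lemma}

The second lemma bounds $L$ from below. Let $\cN$ be the set of measures $\nu$ in the weak closure of $\{\nu_W:W\in\cW_t\}$ that satisfy $I_\nu\le R$.

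\begin{lemma}\label{lem:cells}
For $0<\varepsilon<1$, there are $\nu_1,\dots,\nu_N\in\cN$ and, for every code, a partition $\cC_1,\dots,\cC_N$ of $\cS^n$ with the following property. For each $\eta>0$, there are $c>0$ and $n_0$ such that
\begin{align}\label{eq:cells}
\Pr\Bigl(\cC_m\cap\bigl\{L(\alpha,\eta)<(1-\varepsilon)\min\{\rho_{\nu_m}(\theta)^2,c\}\bigr\}\Bigr)\le e^{-cn}
\end{align}
for all codes with $n\ge n_0$, all $m$, all $\theta$, and all $\theta$-phase sequences $\alpha$.
\end{lemma}

It is essential that the partition does not depend on $\theta$ and that $N$ does not depend on $\eta$. The third lemma removes the closure.

\begin{lemma}\label{lem:closure}
Every $\nu\in\cN$ satisfies $k_\nu\ge k$. If $k_\nu=k$, then $\gamma_\nu\le\gamma_t(R)$.
\end{lemma}

\begin{IEEEproof}[Converse part]
By Fourier inversion on $\Z^d$, every code satisfies
\begin{align}\label{eq:inversion}
\Pr(\psi(\Pi,Y^n)=T_n)\le\int_{[0,2\pi)^d}\Ex\Bigl|\Ex\bigl[e^{\ii\theta\cdot T_n}\bigm|\Pi,Y^n\bigr]\Bigr|\,\frac{d\theta}{(2\pi)^d}.
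\end{align}
Fix $\varepsilon$ and apply Lemma \ref{lem:cells}. Then fix $p>1$ and take $\eta$ from Lemma \ref{lem:fourier}. Put $n'=(1-\varepsilon)^2n$. By the triangle inequality in $L^p$, for $n\ge n_0$ the integrand in \eqref{eq:inversion} is at most
\begin{align}
\sum_{m=1}^N\Bigl[\Pr(\cC_m)^{1/p}e^{-n'\rho_{\nu_m}(\theta)^2/2}+e^{-cn'/2}+e^{-cn/p}\Bigr].
\end{align}
A basis matrix $B$ of $\Lambda_\nu$ is an integer matrix of rank $k_\nu$. Hence $\theta\mapsto B\tp\theta$ is a surjective homomorphism of tori, and it preserves the uniform distribution. It follows that
\begin{align}
\int_{[0,2\pi)^d}e^{-n'\rho_\nu(\theta)^2/2}\frac{d\theta}{(2\pi)^d}
\le\int_{\R^{k_\nu}}e^{-n'u\tp\Gamma u/2}\frac{du}{(2\pi)^{k_\nu}}
=\gamma_\nu\,(n')^{-k_\nu/2}.
\end{align}
We have $\sum_m\Pr(\cC_m)^{1/p}\le N^{1-1/p}$, and $k_{\nu_m}\ge k$ by Lemma \ref{lem:closure}. Therefore
\begin{align}\label{eq:finite}
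\limsup_{n\to\infty}n^{k/2}\Pc^{(t)}(n,R)\le N^{1-1/p}(1-\varepsilon)^{-k}\max_{m:k_{\nu_m}=k}\gamma_{\nu_m}<\infty,
\end{align}
where an empty maximum is $0$. The maximum is at most $\gamma_t(R)$ by Lemma \ref{lem:closure}. Letting first $p\downarrow1$ and then $\varepsilon\downarrow0$ shows that the left side of \eqref{eq:finite} is at most $\gamma_t(R)$.
\end{IEEEproof}

\begin{IEEEproof}[Direct part]
Take $W\in\cW_t$ with $I_W<R$ and $k_W=k$, and fix $I_W<R'<R$. We use the achievability part of the interactive channel simulation theorem \cite[Theorem 1 and Sec.~4]{YGA}, with both outputs equal to $W$ and with sufficient common randomness. It provides a randomized protocol with the same order of speakers as $W$ and with fixed-length messages of total length at most $nR'$, for large $n$. At the end, each terminal holds a sequence, and the joint law of these sequences and $(X^n,Y^n)$ is within total variation $o(1)$ of the i.i.d.\ law of $(W^n,W^n,X^n,Y^n)$. Alice appends the joint type of her sequence and $X^n$ to her last message. This takes $O(\log n)$ bits, so the rate is at most $R$ for large $n$.

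Let $q_w=P_{XY|W=w}$. On $\supp(q_w)$ we have two decompositions,
\begin{align}
F(x,y)&\equiv a_w(x)+b_w(y)\pmod{\Lambda_W},\\
F(x,y)&=a'_w(x)+b'_w(y)+r_{q_w}(x,y).
\end{align}
The first has values in $\Z^d$ and follows from Lemma \ref{lem:basic}(a) for the group $\Z^d/\Lambda_W$. The second is the definition of the residual. Suppose that the sequences have the ideal law. From Alice's joint type, Bob can compute
\begin{align}
T'=\sum_i[a_{W_i}(X_i)+b_{W_i}(Y_i)],\qquad T''=\sum_i[a'_{W_i}(X_i)+b'_{W_i}(Y_i)],
\end{align}
where $W_i$ now denotes the $i$th copy of $W$. Then $T_n\in T'+\Lambda_W$, and $T_n-T''$ is a sum of $n$ i.i.d.\ centered vectors with covariance $\Sigma_W=B\Gamma B\tp$. Thus $T_n-T''=BZ_n$, where $Z_n/\sqrt n$ converges in law to a centered Gaussian vector $Z$ with covariance $\Gamma$.

If $k=0$, Bob outputs $T'$ and succeeds with probability $1-o(1)$. Otherwise, fix $\delta>0$ and let him output a uniformly chosen point of
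\begin{align}
(T'+\Lambda_W)\cap\bigl(T''+B[-\delta\sqrt n,\delta\sqrt n]^k\bigr),
\end{align}
or anything if this set is empty. The set has at most $(2\delta\sqrt n+1)^k$ points. It contains $T_n$ with probability $\Pr(Z\in[-\delta,\delta]^k)+o(1)$ under the ideal law, and hence also under the actual law. After fixing the randomness, we obtain
\begin{align}
\liminf_{n\to\infty}n^{k/2}\Pc^{(t)}(n,R)\ge\frac{\Pr(Z\in[-\delta,\delta]^k)}{(2\delta)^k}.
\end{align}
As $\delta\downarrow0$, the right side tends to $\det(2\pi\Gamma)^{-1/2}=\gamma_W>0$. Taking the supremum over $W$ gives the matching lower bound, and \eqref{eq:finite} shows that $\gamma_t(R)$ is finite.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The loops that define the solvable hyperedges of \cite{KW} also govern the rates at which reliable computation is impossible. The rank of their gains gives the polynomial order of the success probability, and the lattice together with the residual covariance gives the constant. Theorem \ref{thm:main} does not cover the finitely many critical rates, where we have only the bounds that follow from monotonicity in $R$. We expect second-order coding rates to matter there. The model with two separate encoders is also not treated here.

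\appendices

\section{Technical Lemmas}

The set of inputs that produce a given transcript is a product set. Hence, once $(\Pi,X_{\le i},Y_{>i})$ is fixed, the probability of $(x_{>i},y_{\le i})$ factors into a function of $x_{>i}$ and a function of $y_{\le i}$. That is,
\begin{align}\label{eq:markov}
X_{>i}\markov(\Pi,X_{\le i},Y_{>i})\markov Y_{\le i},\qquad0\le i\le n.
\end{align}
Define a pair of stochastic matrices $\kappa_i=(\kappa_i^X,\kappa_i^Y)$, which is a function of $U_i$, by
\begin{align}
\kappa_i^X(x|y):=\Pr(X_i=x|U_i,Y_i=y),\qquad\kappa_i^Y(y|x):=\Pr(Y_i=y|U_i,X_i=x).
\end{align}
Where these are undefined, we use $P_{X|Y}$ and $P_{Y|X}$. By \eqref{eq:markov},
\begin{align}\label{eq:kernels}
\Pr(X_i=x|\Pi,X_{<i},Y^n)=\kappa_i^X(x|Y_i),\qquad\Pr(Y_i=y|\Pi,X^n,Y_{>i})=\kappa_i^Y(y|X_i).
\end{align}

The next lemma describes codes conditioned on events that are not exponentially rare. The matrices $\kappa_i$ are always those defined above from the unconditioned source. Part (a) follows the change of measure method of \cite{BRWY,TW}.

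\begin{lemma}\label{lem:limit}
Consider a sequence of codes with $n\to\infty$, and events in $\cS^n$ of probability $2^{-o(n)}$. Let $Q$ be the source law conditioned on the event, let $J$ be an independent uniform index, and let $q_n:=Q((X_J,Y_J)\in\cdot\,|J,U_J)$. Let $(\kappa,q,X,Y)$ be any subsequential limit in law of $(\kappa_J,q_n,X_J,Y_J)$ under $Q$, and let $\nu$ be the law of $q$. Then:
\begin{enumerate}
\item[(a)] $\nu\in\cN$.
\item[(b)] Almost surely, $q(x,y)=q_Y(y)\kappa^X(x|y)=q_X(x)\kappa^Y(y|x)$ for all $(x,y)$.
\item[(c)] The pair $(\Lambda_\nu,\Sigma_\nu)$ is determined by the law of $(\kappa,X,Y)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Information quantities without a subscript refer to $Q$.

(a) We have $nD(Q_{X_JY_J}\|P)\le D(Q\|P^n)=o(n)$, so $Q_{X_JY_J}\to P$. Also,
\begin{align}
H(X^n,Y^n)=-n\Ex_Q[\log P(X_J,Y_J)]-D(Q\|P^n)=nH_P(X,Y)+o(n).
\end{align}
Since $H(X^n)\le nH(X_J)$ and $H(Y^n)\le nH(Y_J)$, it follows that
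\begin{align}\label{eq:entropy}
H(X^n|Y^n)\ge nH_P(X|Y)-o(n),\qquad H(Y^n|X^n)\ge nH_P(Y|X)-o(n).
\end{align}
Put $V=(J,X_{<J},Y_{>J})$ and, for $r\ge0$,
\begin{align}
\Delta_r&:=nH(Y_J|X_J,V,\Pi_{\le r})-H(Y^n|X^n,\Pi_{\le r})\label{eq:delta1}\\
&\phantom{:}=nH(X_J|Y_J,V,\Pi_{\le r})-H(X^n|Y^n,\Pi_{\le r}).\label{eq:delta2}
\end{align}
The equality is the identity of Csisz\'ar and K\"orner \cite{CK}, obtained by telescoping $H(X_{\le i},Y_{>i}|\Pi_{\le r})$ over $i$. The chain rule gives $\Delta_r\ge0$. Furthermore,
\begin{align}
nI(V\wedge Y_J|X_J)+\Delta_0=nH(Y_J|X_J)-H(Y^n|X^n)\le o(n)
\end{align}
by \eqref{eq:entropy}, and the same bound holds with $X$ and $Y$ interchanged.

If Alice sends $\Pi_r$, then \eqref{eq:delta1} gives $\Delta_{r-1}-\Delta_r=nI(\Pi_r\wedge Y_J|X_J,V,\Pi_{<r})$. If Bob sends it, then \eqref{eq:delta2} gives the same identity with $X$ and $Y$ interchanged. The sum of these mutual informations over all messages is thus at most $\Delta_0/n=o(1)$, regardless of the number of messages.

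Define a law $Q'$ for $(V,\Pi,X_J,Y_J)$ as follows. Draw $(X_J,Y_J)$ from $P$. Then draw $V,\Pi_1,\Pi_2,\dots$, each from its $Q$-conditional law given the sender's symbol and the earlier variables in this list (arbitrarily where that law is undefined). Here $V$ counts as part of the first message. Under $Q'$, $(V,\Pi)$ belongs to $\cW_t$. By the chain rule, $D(Q_{V\Pi X_JY_J}\|Q')$ is $D(Q_{X_JY_J}\|P)$ plus the mutual informations just bounded, so it tends to $0$. By Pinsker's inequality, the $\ell_1$ distance between the two laws tends to $0$. The mean $\ell_1$ distance between their posteriors given $(V,\Pi)$ is at most twice as large. Hence $\nu$ is in the weak closure of $\{\nu_W:W\in\cW_t\}$.

Each message is determined by the earlier ones and one of the two sequences, so $H(\Pi|X^n)+H(\Pi|Y^n)\le H(\Pi)\le nR$. Using $\Delta_r\ge0$ for the last $r$, we get
\begin{align}
n[H(X_J|Y_J,V,\Pi)+H(Y_J|X_J,V,\Pi)]\ge H(X^n|Y^n)+H(Y^n|X^n)-nR.
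\end{align}
By \eqref{eq:entropy} and the continuity of entropy, $I_\nu\le R$.

(b) Expand $D(Q\|P^n)$ by the chain rule in the order $(\Pi,Y^n),X_1,\dots,X_n$. By \eqref{eq:kernels} and the convexity of divergence,
\begin{align}
D(Q\|P^n)\ge\sum_{i=1}^n\Ex_Q\,D\bigl(Q(X_i\in\cdot\,|U_i,Y_i)\bigm\|\kappa_i^X(\cdot|Y_i)\bigr)=n\,\Ex_Q\,D\bigl(q_n\bigm\|(q_n)_Y\kappa_J^X\bigr).
\end{align}
Pinsker's inequality gives the first identity in the limit. The order $(\Pi,X^n),Y_n,\dots,Y_1$ gives the second.

(c) The conditional law of $(X_J,Y_J)$ given $(\kappa_J,q_n)$ is $q_n$. Testing against continuous functions, we see that the conditional law of $(X,Y)$ given $(\kappa,q)$ is $q$. Let $q^*$ be $q$ conditioned on the connected component of $\supp(q)$ that contains $(X,Y)$. Every loop lies in one component, and the minimization \eqref{eq:ls} splits over components. Hence the law of $q^*$ has the same lattice and the same covariance as $\nu$.

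It remains to show that $q^*$ is a fixed function of $(\kappa,X)$. By (b), if $q_X(x)>0$, the neighbors of $x$ in $\supp(q)$ are the $y$ with $\kappa^Y(y|x)>0$. Likewise, if $q_Y(y)>0$, its neighbors are the $x$ with $\kappa^X(x|y)>0$. On each edge, $q_Y(y)/q_X(x)=\kappa^Y(y|x)/\kappa^X(x|y)$. Starting from $X$, these rules recover the component, and they recover $q$ on it up to normalization.
\end{IEEEproof}

The next lemma links phases modulo $2\pi$ to the least-squares problem \eqref{eq:ls}.

\begin{lemma}\label{lem:single}
Suppose that $\nu_j\to\nu$ weakly, $K_j\to\infty$, $s_j\to0$, and $0<s_j\le\rho_\nu(\theta_j)$. Let
\begin{align}
\Psi_j(q):=\min_{a,b}\Ex_q\bigl[\min\{\tn{\theta_j\cdot F(X,Y)+a(X)+b(Y)}^2,K_js_j^2\}\bigr].
\end{align}
Then $\liminf_js_j^{-2}\int\Psi_j\,d\nu_j\ge1$.
\end{lemma}

\begin{IEEEproof}
If the claim fails, pass to a subsequence with $\int\Psi_j\,d\nu_j\le(1-\varepsilon)s_j^2$ for some $\varepsilon>0$.

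We first locate $\theta_j$. For $E\in\cE_\nu$, choose $\beta>0$ such that the open set $\{q:q>\beta\text{ on }E\}$ has $\nu$-measure greater than $\beta$. For large $j$, its $\nu_j$-measure also exceeds $\beta$, so it contains some $q$ with $\Psi_j(q)\le s_j^2/\beta$. Once $K_j>\beta^{-2}$, the minimizing $a,b$ satisfy $\tn{\theta_j\cdot F+a+b}\le s_j/\beta$ on $E$. Alternating sums then show that $\tn{\theta_j\cdot\lambda}=O(s_j)$ for the gain $\lambda$ of each loop in $E$. The same bound follows for each basis vector of $\Lambda_\nu$, so $\rho_\nu(\theta_j)=O(s_j)$.

Let $z_j$ attain the minimum defining $\rho_\nu(\theta_j)$, and let $\xi_j$ be the vector in the span of $\Lambda_\nu$ with $B\tp\xi_j=B\tp\theta_j-z_j$. Then
\begin{align}\label{eq:xi}
\xi_j=O(s_j),\qquad\xi_j\tp\Sigma_\nu\xi_j\ge s_j^2,\qquad(\theta_j-\xi_j)\cdot\lambda\in2\pi\Z\quad(\lambda\in\Lambda_\nu).
\end{align}
Along a further subsequence, $\xi_j/s_j\to v$ with $v\tp\Sigma_\nu v\ge1$.

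By Skorokhod's representation, take $q_j\sim\nu_j$ and $q\sim\nu$ with $q_j\to q$ and $E:=\supp(q)\in\cE_\nu$ almost surely. We claim that, for each such outcome,
\begin{align}\label{eq:pointwise}
\liminf_js_j^{-2}\Psi_j(q_j)\ge v\tp\Sigma(q)v.
\end{align}
We may assume that the left side is finite and work along a subsequence that attains it. Let $\alpha_j(x,y)\in(-\pi,\pi]$ be the minimizing phase for $\Psi_j(q_j)$, reduced modulo $2\pi$. Since $q_j$ is bounded away from zero on $E$ and $K_j\to\infty$, the truncation is eventually inactive on $E$, and $\alpha_j=O(s_j)$ there. By \eqref{eq:xi}, the alternating sums of $\alpha_j-\xi_j\cdot F$ around loops in $E$ belong to $2\pi\Z$ and tend to $0$. They therefore vanish for large $j$. By Lemma \ref{lem:basic}(a), $\alpha_j-\xi_j\cdot F$ is then a real separable function on $E$. As $q_j\ge(1-o(1))q$, \eqref{eq:ls} gives $\Psi_j(q_j)\ge(1-o(1))\xi_j\tp\Sigma(q)\xi_j$, which proves \eqref{eq:pointwise}.

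Fatou's lemma now yields $1-\varepsilon\ge v\tp\Sigma_\nu v\ge1$, a contradiction.
\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:basic}--\ref{lem:closure}}\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:basic}]
(a) Separable functions cancel around loops. Conversely, define $a,b$ along a spanning forest so that $a+b$ equals the given function on the forest. Each remaining edge closes a loop, which forces equality on that edge.

(b) By \eqref{eq:ls}, $\theta\tp\Sigma(q)\theta$ is an infimum of linear functions of $q$, so it is concave and upper semicontinuous. If $q_j\to q$, then $q_j\ge(1-o(1))q$, which gives lower semicontinuity.

(c) By \eqref{eq:ls} and (a), the kernel of $\Sigma(q)$ is the orthogonal complement of $\Lambda(\supp(q))$. A vector is in the kernel of $\Sigma_\nu$ exactly when it is in the kernel of $\Sigma(q)$ for $\nu$-almost every $q$.
\end{IEEEproof}

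\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:fourier}]
Let $p'=p/(p-1)$ and $\ell(\alpha):=(1-(\cos\alpha)_+^{p'})/p'$. This is a nondecreasing function of $\tn{\alpha}$, and $\ell(\alpha)\sim\alpha^2/2$ as $\alpha\to0$. We can thus choose $\eta>0$ with
\begin{align}\label{eq:ell}
\ell(\alpha)\ge\frac{1-\varepsilon}2\min\{\tn{\alpha}^2,\eta\},\qquad\alpha\in\R.
\end{align}
Let $\cF_i$ be the $\sigma$-field generated by $(\Pi,X_{\le i},Y^n)$, and let
\begin{align}
G_i:=\Ex\Bigl[\exp\Bigl(\ii\theta\cdot\sum_{l>i}F(X_l,Y_l)\Bigr)\Bigm|\cF_i\Bigr].
\end{align}
Then $G_n=1$, and $\Ex|G_0|$ is the quantity to be bounded. By \eqref{eq:markov}, $G_i$ is a function of $(U_i,X_i)$ and $G_{i-1}$ is a function of $(U_i,Y_i)$. With $\arg0:=0$, the variables
\begin{align}
\alpha_i:=\theta\cdot F(X_i,Y_i)+\arg G_i-\arg G_{i-1}
\end{align}
therefore form a $\theta$-phase sequence. Put $\lambda_i:=\Ex[\ell(\alpha_i)|\cF_{i-1}]$, which equals $\Ex[\ell(\alpha_i)|U_i,Y_i]$ by \eqref{eq:kernels}.

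We have $G_{i-1}=\Ex[e^{\ii\theta\cdot F(X_i,Y_i)}G_i|\cF_{i-1}]$. Multiplying by $e^{-\ii\arg G_{i-1}}$, taking real parts, and applying H\"older's inequality gives
\begin{align}
|G_{i-1}|=\Ex\bigl[|G_i|\cos\alpha_i\bigm|\cF_{i-1}\bigr]
&\le(1-p'\lambda_i)^{1/p'}\,\Ex\bigl[|G_i|^p\bigm|\cF_{i-1}\bigr]^{1/p}\\
&\le e^{-\lambda_i}\,\Ex\bigl[|G_i|^p\bigm|\cF_{i-1}\bigr]^{1/p}.
\end{align}
Hence $|G_i|^p\exp(-p\sum_{l\le i}\lambda_l)$ is a submartingale, and $\Ex|G_0|\le\|G_0\|_p\le\|\exp(-\sum_i\lambda_i)\|_p$. The lemma follows from \eqref{eq:ell}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:cells}]
Define the \emph{profile} $\tau_n$ as the empirical distribution of $(\kappa_i,X_i,Y_i)$, $1\le i\le n$. It is a function of $(X^n,Y^n)$ that does not involve $\theta$. Profiles are probability measures on a fixed compact metric space. We give the compact space of all such measures the $1$-Wasserstein metric $d_{\mathrm W}$, whose balls are convex.

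Fix a measure $\tau$ in this space. If $\tau$ is the law of $(\kappa,X,Y)$ in some limit as in Lemma \ref{lem:limit}, let $\nu_\tau\in\cN$ be the law of $q$ in one such limit. Otherwise, let $\nu_\tau\in\cN$ be the point mass at $P$. We claim that there is an integer $K=K_\tau$ such that, with $s=\min\{\rho_{\nu_\tau}(\theta),1/K\}$,
\begin{align}\label{eq:local}
\Pr\bigl(d_{\mathrm W}(\tau_n,\tau)<1/K,\ L(\alpha,Ks^2)<(1-\varepsilon)s^2\bigr)\le2^{-n/K}
\end{align}
for all codes with $n\ge K$, all $\theta$, and all $\theta$-phase sequences $\alpha$.

Suppose not. For each $K$, take a counterexample, with frequency $\theta_K$ and $s=s_K$. Necessarily $s_K>0$. The events in \eqref{eq:local} then have probability $2^{-o(n)}$, and we apply Lemma \ref{lem:limit} to them along a convergent subsequence. The law of $(\kappa_J,X_J,Y_J)$ under $Q$ is $\Ex_Q[\tau_n]$, which converges to $\tau$. Thus $\nu_\tau$ was chosen by the first rule. By Lemma \ref{lem:limit}(c), the limit $\nu$ satisfies $\rho_\nu=\rho_{\nu_\tau}$.

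Let $q'_K(x,y):=(q_n)_Y(y)\kappa_J^X(x|y)$. By Lemma \ref{lem:limit}(b), the law of $q'_K$ under $Q$ converges to $\nu$. Given $(J,U_J)$, the phase $\alpha_J$ is $\theta_K\cdot F$ plus a separable function. The definition of $L$ therefore gives
\begin{align}
\Ex_Q[\Psi_K(q'_K)]\le\Ex_Q[L(\alpha,Ks_K^2)]<(1-\varepsilon)s_K^2,
\end{align}
where $\Psi_K$ is as in Lemma \ref{lem:single} with parameters $(\theta_K,s_K,K)$. This contradicts that lemma and proves \eqref{eq:local}.

Finitely many of the open balls with center $\tau$ and radius $1/K_\tau$ cover the space. Denote their parameters by $(\nu_m,K_m)$, $1\le m\le N$, and let $\cC_m$ be the event that the $m$th ball is the first one containing $\tau_n$.

Finally, let $\eta>0$. If $\rho_{\nu_m}(\theta)=0$, the event in \eqref{eq:cells} is empty. Otherwise, write $K=K_m$ and use $\min\{u,\eta\}\ge\min\{1,\eta/(Ks^2)\}\min\{u,Ks^2\}$ for $u\ge0$. On $\cC_m$, outside the event in \eqref{eq:local}, we obtain
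\begin{align}
L(\alpha,\eta)\ge(1-\varepsilon)\min\{\rho_{\nu_m}(\theta)^2,K_m^{-2},\eta/K_m\}.
\end{align}
This proves \eqref{eq:cells} with $n_0=\max_mK_m$ and $c=\min\{n_0^{-2},\eta/n_0,(\ln2)/n_0\}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:closure}]
We first show that, for every $\delta>0$, some $W\in\cW_t$ satisfies
\begin{align}\label{eq:approx}
\Lambda_W\subseteq\Lambda_\nu,\qquad I_W\le I_\nu+\delta,\qquad\Sigma_W\preceq\Sigma_\nu+\delta\,\mathrm{Id}.
\end{align}
The function $\phi(q):=\min_{E\in\cE_\nu}q(\cS\setminus E)$ is continuous and vanishes $\nu$-almost surely. Hence there is a sequence of test protocols along which
\begin{align}\label{eq:triple}
\Bigl(I_W,\ \Sigma_W,\ \int\phi\,d\nu_W\Bigr)\to(I_\nu,\Sigma_\nu,0).
\end{align}

Suppose that $t<\infty$. We bound the alphabets by the usual support argument \cite{CK,MI}. Starting at the root of the protocol tree, apply Carath\'eodory's theorem at each node to reweight its children. We retain a bounded number of children, keep their posteriors and subtrees, and preserve both the mean of their posteriors and the conditional means of the quantities in \eqref{eq:triple}. Each child's posterior is the parent's multiplied by a function of the sender's symbol, so the new weights again define a valid message. With bounded alphabets, the test channels have a convergent subsequence. Its limit $W\in\cW_t$ has $I_W=I_\nu$, $\Sigma_W=\Sigma_\nu$, and $\int\phi\,d\nu_W=0$. The last equality gives $\Lambda_W\subseteq\Lambda_\nu$.

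Suppose that $t=\infty$. We add a verification step, an idea used for the continuity of information complexity at zero error \cite{BGPW,DFHL}. We first claim that, for $E\in\cE_\nu$, every $(x,y)\in\cS$ whose endpoints are connected in $E$ belongs to $E$. Take a path $x=x_0,y_0,x_1,\dots,x_m,y_m=y$ in $E$. For a posterior $q$ of a test protocol, the ratio $g=q/P$ on $\cS$ is a function of $x$ times a function of $y$. Consequently,
\begin{align}
g(x,y)\prod_{l<m}g(x_{l+1},y_l)=\prod_{l\le m}g(x_l,y_l).
\end{align}
This is a closed condition on $q$, so it holds $\nu$-almost surely. Applying it to some $q$ with support $E$ proves the claim.

Take $W$ far along the sequence \eqref{eq:triple}, and let $E_w$ attain $\phi(P_{XY|W=w})$. Bob announces the connected component of $E_W$ that contains $Y$. Alice replies ``yes'' if $X$ is in the same component, and otherwise sends $X$. After ``yes,'' the posterior is supported in $E_W$ by the claim; after any other reply, it has no loop. The new lattice is thus contained in $\Lambda_\nu$. The reply is ``yes'' whenever $(X,Y)\in E_W$, which has probability tending to $1$. By Fano's inequality, the entropy of Bob's announcement given $(X,W)$ and the entropy of Alice's reply both tend to $0$, and so does the increase in $I_W$. By concavity, the additional messages do not increase $\Sigma_W$. This proves \eqref{eq:approx}.

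By \eqref{eq:approx}, $R_t(\Lambda_\nu)\le R$. The inequality is strict because $R$ is not critical. Hence there is $W^\circ\in\cW_t$ with $\Lambda_{W^\circ}\subseteq\Lambda_\nu$ and $I_{W^\circ}<R$, which shows that $k\le k_\nu$.

Now suppose that $k_\nu=k$. Let the first sender select and announce $W^\circ$ with probability $\omega$, and the protocol in \eqref{eq:approx} with probability $1-\omega$. For $\delta$ small enough in terms of $\omega$, the resulting $W'\in\cW_t$ has $I_{W'}<R$ and $\Lambda_{W'}\subseteq\Lambda_\nu$. By the definition of $k$, this sublattice has full rank. Replacing a lattice by a sublattice of finite index, with the covariance fixed, multiplies $\det(2\pi\Gamma)^{-1/2}$ by that index. Since $\Sigma_{W'}\preceq\Sigma_\nu+o(1)\,\mathrm{Id}$ as $\omega,\delta\to0$, we conclude that $\gamma_t(R)\ge\gamma_{W'}\ge\gamma_\nu-o(1)$.
\end{IEEEproof}

\end{document}
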